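# On the optimal width of overparameterized implicit neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit neural networks replace a stack of layers by one equilibrium equation. Gao and Gao (2022a) studied gradient flow on the implicit layer alone. They gave the width $n^4/\lambda_0^4$ for convergence at rate $e^{-\lambda_0t}$, where $n$ is the sample size and $\lambda_0$ is a lower bound on the spectrum of the initial tangent kernel. We determine how far this width can be lowered when $\lambda_0$ is small. We construct data on which a network of width $n^{2-\eta}/\lambda_0^4$ satisfies the eigenvalue assumption, yet does no better than the zero predictor until long after time $1/\lambda_0$. Conversely, under Gaussian initialization, width $\tilde O(n^2/\lambda_0^4+n^3/\lambda_0^3)$ suffices for every data set. Thus, for $\lambda_0=n^{-\tau}$ with $\tau\ge2$, the optimal width is $n^{2+o(1)}/\lambda_0^4$.

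## 1 Introduction

The features of an implicit network solve a fixed-point equation, so the network behaves like an infinitely deep one with tied weights (Bai et al., 2019; El Ghaoui et al., 2021). Global convergence for wide ReLU implicit networks was studied by Gao et al. (2022), Gao and Gao (2022b), and Ling et al. (2023). Their guarantees rely on the Gram matrix of a trained output layer. Gao and Gao (2022a) isolated the implicit layer by freezing the other two. Their convergence theorem asks for width $n^4/\lambda_0^4$, and their generalization bound is built on it.

The same exponents appear for two-layer ReLU networks. Du et al. (2019) require width $n^6/\lambda_0^4$. The bounds of Song and Yang (2019) and Oymak and Soltanolkotabi (2020) give $n^4/\lambda_0^4$ on worst-case data, up to logarithms, and less on well-spread data. Munteanu et al. (2022) reach quadratic width by changing the initialization. One might suspect that the fourth powers are artifacts of perturbation arguments. We are not aware of a matching lower bound for either architecture.

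**Main contribution:** We show that the fourth power of $1/\lambda_0$ is necessary and the fourth power of $n$ is not.

- Width $\tilde O(n^2/\lambda_0^4+n^3/\lambda_0^3)$ gives the rate $e^{-\lambda_0t}$, with no further assumption on the data.
- For every $\eta>0$, the rate fails at width $n^{2-\eta}/\lambda_0^4$ on a small grid with checkerboard labels. The failure is geometric: no weight matrix within reach of the flow correlates with the labels.

Several tools are borrowed. Counting activation changes and bounding random matrices on sparse vectors follow Allen-Zhu et al. (2019). Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). Path-length estimates and eigenvalue bounds through Hadamard powers appear in Oymak and Soltanolkotabi (2020). Oscillating targets were used against random features by Yehudai and Shamir (2019).

## 2 Preliminaries of implicit deep learning

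**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $|\alpha|$ is the entrywise absolute value. Constants $c,C>0$ may depend on $\gamma_0$ and $\phi$ below, and in the lower bound also on $\eta$ and $\tau$. We write $X\lesssim Y$ for $X\le C(\log m)^CY$. The symbol $\tilde O(Y)$ denotes a term of Euclidean or Frobenius norm $\lesssim Y$. The width $m$ is always larger than a suitable constant.

We use the model of Gao and Gao (2022a):
$$h=Mz+\phi(W^Tx),\qquad z=\sigma(h),\qquad f(x)=\frac{b^Tz}{\sqrt m},\qquad M=\gamma A^T,\qquad \gamma=\frac{\gamma_0}{\sqrt m}.$$
Here $\sigma$ is the ReLU. The function $\phi$ is 1-Lipschitz and positive somewhere, since otherwise $z=0$. The entries of $A(0)\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{d\times m}$ are independent standard Gaussians, and $b$ has independent uniform signs. We fix $\gamma_0\in(0,1/2)$ and $\rho\in(2\gamma_0,1)$. The equilibrium exists and is unique whenever $\|M\|<1$.

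The data satisfy $\|x_i\|=1$ and $|y_i|\le1$, and do not depend on the initialization. Only $A$ is trained, on $L=\frac12\|u-y\|^2$ with $u_i=f(x_i)$.

A *gate matrix* is a diagonal $D$ with $D_{rr}=\mathbf 1\{h_r>0\}$ if $h_r\ne0$, and $D_{rr}\in[0,1]$ otherwise. The gradient of $f$ with respect to $A$ is
$$G=\frac{\gamma}{\sqrt m}\,zg^T,\qquad\text{where}\quad g=Dq,\quad q=b+M^Tg.$$
At kinks we also allow convex combinations of these gradients. For $\beta\in\mathbb R^n$ put $\mathcal J\beta=\sum_i\beta_iG_i$, and let $H=\mathcal J^*\mathcal J$.

A *gradient flow* is a maximal absolutely continuous solution of $\dot A=-\mathcal J(u-y)$ in $\{\|M\|<1\}$, with any allowed choice of gradients at almost every time. Solutions exist because the right side is upper semicontinuous with compact convex values (Aubin and Cellina, 1984). Since $\dot h_r=0$ almost everywhere on $\{h_r=0\}$, the chain rule holds for every choice. Hence, almost everywhere,
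$$\dot u=-H(u-y),\qquad \dot L=-\|\dot A\|_F^2.\tag{1}$$

A superscript $0$ denotes a value at initialization. Put
$$M_0=\gamma A(0)^T,\qquad T_i=(I-M_0D_i^0)^{-1},\qquad K_i=T_iM_0 .$$
Both theorems use the following lemma, proved in Appendix B.

**Lemma 2.1.** *Let $1\le n\le\sqrt m$. With probability $1-O(1/m)$, the following hold for all $i,j,r$.*

1. *$\|M_0\|\le\rho$, $\|\phi(W^Tx_i)\|\le C\sqrt m$, and $c\sqrt m\le\|z_i^0\|\le C\sqrt m$. Also $m^{-3}\le|h_{ir}^0|\le C\sqrt m$ and $\|q_i^0\|_\infty+|u_i(0)|\le C\sqrt{\log m}$.*
2. *Let $X_i=\gamma\xi^Tz_i^0+\phi(w^Tx_i)$, where $\xi,w$ are fresh standard Gaussian vectors. For every product of two intervals $B$,*
$$\Big|\tfrac1m\#\{r:(h^0_{ir},h^0_{jr})\in B\}-\mathbb P_{\xi,w}\big((X_i,X_j)\in B\big)\Big|\lesssim\sqrt{n/m}.$$
3. *For all $s\ge n$ and all unit vectors $\alpha,\alpha'$ with at most $s$ nonzero entries,*
$$|\alpha^TK_i\alpha'|\lesssim\sqrt{s/m},\qquad |\alpha^TT_iT_j^T\alpha'|\lesssim|\alpha|^T|\alpha'|+\sqrt{s/m}.$$

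Each $X_i$ has a bounded density, so part 2 gives
$$\#\{r:|h_{ir}^0|\le\mu\}\lesssim m\mu\qquad\text{for }\mu\ge\sqrt{n/m}.\tag{2}$$

## 3 Optimization

By (1), the loss decays exponentially as long as $\mathcal J$ stays close to $\mathcal J^0$. The main source of change is the switching of gates. The argument of Gao and Gao (2022a) sets $\sigma''=0$ and so leaves this effect out. We therefore give an independent proof.

**Theorem 3.1.** *Let $n\ge2$ and $\lambda_0\in(0,1]$, and suppose*
$$m\ge C(\log m)^C\Big(\frac{n^2}{\lambda_0^4}+\frac{n^3}{\lambda_0^3}\Big).$$
*With probability $1-O(1/m)$, if $\lambda_{\min}(H(0))\ge\lambda_0$, then every gradient flow exists for all $t\ge0$ and satisfies:*

- $\|u(0)-y\|\le C\sqrt{n\log m}$;
- $\|A(t)-A(0)\|_F\le\sqrt{n/\lambda_0}\,\log m$, *and* $\|M(t)\|\le(1+\rho)/2$;
- $\|u(t)-y\|^2\le e^{-\lambda_0t}\|u(0)-y\|^2$.

### 3.1 Proof sketch of Theorem 3.1

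First, the eigenvalue assumption forces the features apart. Put $\hat z_i=z_i^0/\|z_i^0\|$ and $\theta=\min_{i\ne j}\|\hat z_i-\hat z_j\|$.

**Lemma 3.2.** *On the event of Lemma 2.1, $\lambda_{\min}(H(0))\lesssim\theta+\sqrt{n/m}$.*

Next, we split the indicator that a neuron is near its threshold at frequency $1/\ell$. The high-frequency parts are nearly orthogonal across separated inputs. The low-frequency part is pointwise small, and its total effect is limited by the distance the weights have moved.

**Lemma 3.3.** *On the event of Lemma 2.1, let $\sqrt n\le R\le\sqrt m/\log m$ and $0<\ell\le\theta/\log m$. For every $A$ with $\|A-A(0)\|_F\le R$ and every choice of gradients,*
$$\|\mathcal J-\mathcal J^0\|^2\lesssim\ell+\frac{nR^2}{m\ell^2}+\frac{nR}{\sqrt m}.$$

Taking $R^2\approx n/\lambda_0$ and $\ell\approx\lambda_0$ gives the stated width. The complete proofs are in Appendices C–E.

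## 4 Lower bound

We now take $\phi(t)=t$, which gives the standard equilibrium layer $z=\sigma(Mz+W^Tx)$.

**Theorem 4.1.** *Fix $\eta\in(0,1)$ and $\tau\ge2$, and put $\lambda_0=n^{-\tau}$. For infinitely many $n$ there are $n$ unit inputs, in a dimension depending only on $\eta$, and labels in $\{\pm1\}$ with the following property. For every width*
$$\frac{n^4}{\lambda_0^2}\le m\le\frac{n^{2-\eta}}{\lambda_0^4},$$
*with probability $1-o(1)$:*

- $\lambda_{\min}(H(0))\ge\lambda_0$ *and* $\|u(0)-y\|^2\le Cn\log n$;
- *every gradient flow exists and satisfies $\|u(t)-y\|^2\ge(1-o(1))n$ for all*
$$t\le t_*:=\frac{n^{1-\eta/4}}{\lambda_0^3\sqrt m}.$$

*The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $m$.*

Note that $\lambda_0t_*\ge n^{\eta/4}$. Convergence at rate $e^{-\lambda_0t}$ would make the loss at time $t_*$ superpolynomially small. The theorem also rules out any rate that is slower by only logarithmic factors in the exponent.

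### 4.1 Proof sketch of Theorem 4.1

Fix an integer $k>12/\eta$. For even $N$, put $n=N^k$, $\epsilon=\lambda_0\log n$ and $\Delta=N\epsilon$. The data are indexed by $v\in\{1,\dots,N\}^k$:
$$\tilde x_v=(1,\epsilon v),\qquad x_v=\tilde x_v/\|\tilde x_v\|,\qquad y_v=(-1)^{v_1+\dots+v_k}.\tag{3}$$
The label vector is orthogonal to every affine function of $v$. The next three lemmas concern these data and the widths in Theorem 4.1.

**Lemma 4.2.** *With probability $1-o(1)$, $\lambda_{\min}(H(0))\ge\lambda_0$.*

This eigenvalue is a second moment over neurons, so rare neurons can sustain it. What the neurons can contribute by moving their thresholds is limited by a first moment. Define
$$\Gamma(w)=\sup_{s\in\mathbb R}\Big|\sum_vy_v\,|s+w^Tv|\Big|.$$

**Lemma 4.3.** *If $w\sim\mathcal N(0,\nu^2I_k)$ with $\nu\le C$, then $\mathbb E\,\Gamma(w)\le CN(\log N)^{k-1}$.*

This is about $n^{1/k}$, far below the $\sqrt n$ suggested by square-root cancellation. The last lemma carries the bound through the equilibrium equation, uniformly over a ball of weights.

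**Lemma 4.4.** *Fix $1\le R\le\sqrt m/\log m$. With probability $1-o(1)$, every $A$ with $\|A-A(0)\|_F\le R$ satisfies*
$$\frac1n\Big|\sum_vy_vf(\tilde x_v)\Big|\lesssim\frac{\Delta^2\sqrt m}{n}+\Big(\frac{\Delta^3R^2\sqrt m}{n^2}\Big)^{1/3}+\Delta^{5/2}\sqrt m+\Delta R.\tag{4}$$

By time $t_*$ the flow has moved a distance $\tilde O(\sqrt{nt_*})$. At this radius the right side of (4) tends to zero. The complete proofs are in Appendices F–I.

## 5 Discussion on width

**Admissible exponents.** Suppose the convergence theorem of Gao and Gao (2022a) holds at width $n^{a_1}/\lambda_0^{a_2}$, up to logarithms, on the event $\lambda_{\min}(H(0))\ge\lambda_0$. Theorem 4.1 forces $a_1+\tau a_2\ge2+4\tau$ for every $\tau\ge2$. Hence $a_2\ge4$, and if $a_2=4$ then $a_1\ge2$. The first term in Theorem 3.1 dominates when $\lambda_0\le1/n$, so the two theorems match for every $\tau\ge2$.

**Coupling with the kernel machine.** The generalization bound of Gao and Gao (2022a) is derived by keeping the network $f_t$ close, at all times, to a kernel machine $\hat f_t$ with training residual $e^{-tH(0)}(u(0)-y)$. On the data (3), this residual is $o(1)$ at time $t_*$. Therefore
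$$\max_v|f_{t_*}(x_v)-\hat f_{t_*}(x_v)|\ge1-o(1).$$
Any such coupling also needs width $n^{2-o(1)}/\lambda_0^4$.

## 6 Conclusion

For Gaussian initialization and $\lambda_0=n^{-\tau}$ with $\tau\ge2$, the worst-case width for training the implicit layer at the kernel rate is $n^{2+o(1)}/\lambda_0^4$. The lower bound concerns this rate and does not exclude slower convergence at smaller widths. The optimal width for $\tau<2$ remains open.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
- S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. NeurIPS, 2019.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
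- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- L. El Ghaoui, F. Gu, B. Travacca, A. Askari, A. Tsai. Implicit deep learning. SIAM J. Math. Data Sci., 2021.
- T. Gao, H. Gao. On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562, 2022a.
- T. Gao, H. Gao. Gradient descent optimizes infinite-depth ReLU implicit networks with linear widths. arXiv:2205.07463, 2022b.
- T. Gao, H. Liu, J. Liu, H. Rajan, H. Gao. A global convergence theory for deep ReLU implicit networks via over-parameterization. ICLR, 2022.
- Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin. Global convergence of over-parameterized deep equilibrium models. AISTATS, 2023.
- A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML, 2022.
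- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
- Z. Song, X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

## A Useful mathematical lemmas

These facts are standard. See Vershynin (2018) for the first three and Bayati and Montanari (2011) for the last.

**A.1 (Gaussian matrices).** A $k_1\times k_2$ standard Gaussian matrix has norm at most $\sqrt{k_1}+\sqrt{k_2}+t$, except with probability $2e^{-ct^2}$.

**A.2 (Gaussian concentration).** Let $F$ be 1-Lipschitz on a set $\mathcal K$ of standard Gaussian measure at least $1/2$. Conditionally on $\mathcal K$, we have $|F-\mathbb E[F\mid\mathcal K]|\le C+t$, except with probability $4e^{-ct^2}$. This is the usual inequality applied to a Lipschitz extension of $F$.

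**A.3 (Vapnik–Chervonenkis).** Take $m$ i.i.d. vectors in $\mathbb R^{k_1}$. Except with probability $m^{-3}$, the empirical and true measures of every intersection of four halfspaces differ by at most $C\sqrt{k_1\log m/m}$.

**A.4 (Schur).** For positive semidefinite $P,P'$, the entrywise product satisfies $\lambda_{\min}(P\circ P')\ge\lambda_{\min}(P')\min_iP_{ii}$.

**A.5 (Gaussian conditioning).** Let $B$ be a square standard Gaussian matrix independent of $W$. Let $Q$ have a fixed number of orthonormal columns, where $Q_j$ is a function of $W,BQ_1,\dots,BQ_{j-1}$. Then $\Xi=BQ$ is standard Gaussian and independent of $W$. If $\tilde B$ is an independent copy of $B$, then $B(I-QQ^T)+\tilde BQQ^T$ is standard Gaussian and independent of $(W,\Xi)$.

## B Proof of Lemma 2.1

**Part 1.** Write $\varphi_i=\phi(W^Tx_i)$. By A.1 and A.2, except with probability $Cne^{-cm}$,
$$\|M_0\|\le\rho,\qquad\|\varphi_i\|\le C\sqrt m,\qquad\|\sigma(\varphi_i)\|\ge c\sqrt m.$$
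The equilibrium equation gives $\frac12\|\sigma(\varphi_i)\|\le\|z_i^0\|\le\|\varphi_i\|/(1-\rho)$ and $\|h_i^0\|\le C\sqrt m$.

To bound $|h_{ir}^0|$ from below, let $z'$ be the equilibrium after setting row $r$ of $M_0$ and coordinate $r$ of $\varphi_i$ to zero. Contraction gives $\|z'-z_i^0\|\le Cz_{ir}^0$. Thus $|h_{ir}^0|<m^{-3}$ implies
$$|(M_0z')_r+\varphi_{ir}|\le Cm^{-3},\qquad \|z'\|\ge c\sqrt m.$$
Row $r$ is independent of $(z',\varphi_i)$, so this has probability $O(m^{-3})$. Take a union bound over $i,r$.

Finally, $u_i(0)$ and the coordinates of $q_i^0=(I-M_0^TD_i^0)^{-1}b$ are linear forms in $b$. Their coefficient vectors have norm at most $C$ and do not depend on $b$. Hoeffding's inequality finishes part 1.

**Part 2.** Let $\bar z_i$ be the result of $\lceil C\log m\rceil$ fixed-point iterations from zero, and let $\bar h_i=M_0\bar z_i+\varphi_i$. For large $C$, on the event of part 1, these vectors are at distance less than $m^{-3}$ from $z_i^0$ and $h_i^0$. In particular, the gates $\bar D_i$ of $\bar h_i$ equal $D_i^0$.

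Apply Gram–Schmidt to all iterates in the order they are computed, inserting a new direction whenever an iterate adds none. This gives $Q$ as in A.5, with $B=A(0)^T$ and $\bar n\le Cn\log m$ columns. The objects $Q,\bar z_i,\bar D_i$ are functions of $(W,\Xi)$, and
$$\bar h_i=\Xi(\gamma Q^T\bar z_i)+\varphi_i.$$
Apply A.3 to the i.i.d. vectors $(\Xi_{r,\cdot},\varphi_{ir},\varphi_{jr})$. The bound is uniform over halfspaces, so the coefficients $\gamma Q^T\bar z_i$ may be random. This proves part 2 with $\bar h,\bar z$ in place of $h^0,z^0$. The marginal densities are bounded, so removing the bars costs $O(1/m)$.

**Part 3.** By A.5,
$$M_0=M'+UQ^T,\qquad U=\gamma\Xi-M'Q,$$
where $M'$ has the law of $M_0$ and is independent of $(W,\Xi)$. Condition on $(W,\Xi)$ and on $\|M'\|\le\rho$. Define $T_i'=(I-M'\bar D_i)^{-1}$ and $K_i'=T_i'M'$.

The law of $M'$ is invariant under conjugation by diagonal sign matrices. Hence the conditional means of $K_i'$ and $T_i'T_j'^T$ are diagonal, and the second has bounded entries.

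The first has entries $O(m^{-1/2})$. Indeed, $(K_i')_{rr}$ is the inner product of row $r$ of $M'$ with $(I-\bar D_iM')^{-1}e_r$. This vector has norm at most $C$. It is parallel to the corresponding vector with row $r$ of $M'$ set to zero, so its direction does not depend on that row.

Bilinear forms of $K_i'$ and $T_i'T_j'^T$ in unit vectors are $C$-Lipschitz in $M'$. Apply A.2 with $t^2=C(s\log m+\bar n)$. Take a union bound over $i,j,s$ and over $1/4$-nets of the unit spheres of the following subspaces: all coordinate subspaces of dimension $s$, and the column spaces of $\gamma\bar D_i\Xi-Q$. This proves part 3 for the primed matrices. It also gives, for $s$-sparse unit $\alpha$,
$$\|\alpha^TK_i'(\gamma\bar D_i\Xi-Q)\|\lesssim\sqrt{s/m}.$$
By A.1 and a union bound, $\gamma\|\alpha^T\Xi\|\lesssim\sqrt{s/m}$ as well. Since
$$T_i'U=\gamma\Xi+K_i'(\gamma\bar D_i\Xi-Q),$$
we obtain $\|\alpha^TT_i'U\|\lesssim\sqrt{s/m}$. The identities
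$$T_i-T_i'=T_i'UQ^T\bar D_iT_i,\qquad K_i-K_i'=(T_i-T_i')M_0+T_i'UQ^T$$
now transfer both estimates to the unprimed matrices. ∎

## C Proof of Lemma 3.2

Let $i,j$ attain $\theta$, and put $\nu_i=\gamma\|z_i^0\|\in[c,C]$. Let $\pi(s)$ be the probability that exactly one of $X_i/\nu_i$ and $X_j/\nu_j$ exceeds $s$. Let $\hat\pi(s)$ be the corresponding fraction of neurons. Lemma 2.1 gives $|\pi-\hat\pi|\lesssim\sqrt{n/m}$. Moreover,
$$\int_0^\infty\hat\pi(s)\,ds=\frac1m\Big\|\frac{z_i^0}{\nu_i}-\frac{z_j^0}{\nu_j}\Big\|_1\le\frac{\theta}{\gamma_0}.$$
So some $s\in[0,1/\log m]$ has $\hat\pi(s)\lesssim\theta$.

Translating $\xi$ by $s(\hat z_i+\hat z_j)/(1+\hat z_i^T\hat z_j)$ adds $s$ to both normalized variables. Since $\hat z_i^T\hat z_j\ge0$, the translation has norm at most $\sqrt2/\log m$. It changes the Gaussian density by a bounded factor outside a set of probability $1/m$. Thus $\pi(0)\le C\pi(s)+1/m$, and
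$$\hat\pi(0)\lesssim\theta+\sqrt{n/m}.$$

The identity $g_i^0-g_j^0=T_i^T(D_i^0-D_j^0)q_j^0$ gives $\|g_i^0-g_j^0\|^2\lesssim m\hat\pi(0)$. For $\beta=e_i/\nu_i-e_j/\nu_j$, which has norm at least $c$, we conclude that
$$\|\mathcal J^0\beta\|_F^2=\frac1m\big\|\hat z_i(g_i^0)^T-\hat z_j(g_j^0)^T\big\|_F^2\lesssim\theta+\sqrt{n/m}.\qquad∎$$

## D Proof of Lemma 3.3

By convexity of the norm, it suffices to treat gradients given by gate matrices. Put $E=M-M_0$ and $p=(R^2/m)^{1/3}$. Then
$$\|E\|_F\le\gamma R,\qquad \|M\|\le(1+\rho)/2,\qquad \sqrt{n/m}\le p^{3/2}=R/\sqrt m.$$
Contraction gives $\|\delta_i\|\le CR$ for $\delta_i=h_i-h_i^0$. Gates can change only on $S_i=\{r:|h_{ir}^0|\le|\delta_{ir}|\}$. By (2),
$$|S_i|\lesssim mp+R^2/p^2\lesssim mp.$$
Let $\alpha_i$ be any vectors supported on $S_i$. Expanding the square and using Lemma 2.1(3), we get
$$\Big\|\sum_i\gamma z_i(T_i^T\alpha_i)^T\Big\|_F\lesssim\Big\|\sum_i|\alpha_i|\Big\|+p^{1/4}\sum_i\|\alpha_i\|.\tag{5}$$
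Fix a unit $\beta\in\mathbb R^n$ and put $Y=(nmp^{3/2})^{1/2}$.

**Step 1: reduction to gate changes.** Drop the index $i$. From
$$g-g^0=(D-D^0)q^0+D(q-q^0),\qquad q-q^0=E^Tg^0+M^T(g-g^0),$$
we get $\|q-q^0\|\lesssim\sqrt{mp}$. Hence $\zeta=(D-D^0)q$, which is supported on $S$, has norm $\lesssim\sqrt{mp}$. Expanding around the initial matrices instead gives
$$g-g^0=T^T(\zeta+D^0E^Tg)=T^T\zeta+\tilde O(R),\qquad q-q^0=K^T\zeta+\tilde O(R).$$
By Lemma 2.1(3), the restriction of $q-q^0$ to $S$ has norm $\lesssim p\sqrt m$. Therefore
$$G_i-G_i^0=\frac{\gamma}{\sqrt m}\,z_i\big(T_i^T(D_i-D_i^0)q_i^0\big)^T+\tilde O(p).$$
Since $\|q_i^0\|_\infty\lesssim1$, inequality (5) yields
$$\sqrt m\,\|(\mathcal J-\mathcal J^0)\beta\|_F\lesssim\Big\|\sum_i|\beta_i|\mathbf 1_{S_i}\Big\|+Y.\tag{6}$$
For dyadic $\mu$, let $S_i^\mu=\{r\in S_i:\mu/2<|h_{ir}^0|\le\mu\}$. By Lemma 2.1(1), only $O(\log m)$ values of $\mu$ occur. It remains to bound $F=\sum_i|\beta_i|\mathbf 1_{S_i^\mu}$ for one $\mu$.

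**Step 2: an $\ell_1$ bound.** The vector $\kappa_i=z_i-z_i^0-D_i^0\delta_i$ is supported on $S_i$ and has norm at most $CR$. Subtracting the equilibrium equations gives
$$\delta_i=K_i\kappa_i+T_iEz_i.$$
Take the inner product with $\alpha_i=|\beta_i|\operatorname{sign}(\delta_i)\mathbf 1_{S_i^\mu}$ and sum over $i$. The left side is at least $\mu\|F\|_1/2$, and $\sum_i\|\alpha_i\|\lesssim\sqrt{nmp}$. Bound the first term on the right by Lemma 2.1(3), and the second by Cauchy–Schwarz and (5). This gives
$$\mu\|F\|_1\lesssim R(\|F\|+Y).\tag{7}$$

**Step 3: frequency splitting.** Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$. For $\mu\le\ell$, let
$$\psi=\mathbf 1_{[-\mu,\mu]}-\mathbf 1_{[-\mu,\mu]}*\ell^{-1}\chi(\cdot/\ell).$$
For $\mu>\ell$, let $\psi=0$. In both cases $\mathbf 1_{[-\mu,\mu]}\le\psi+C\mu/\ell$. Thus, entrywise,
$$0\le F\le F'+C\sqrt n\,\mu/\ell,\qquad F':=\sum_i|\beta_i|\psi(h_i^0).\tag{8}$$

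Suppose $\mu\le\ell$. The supremum and total variation of $\psi$ are at most $C$, and $\|\psi\|_{L^1}\le C\mu$. In particular $\mathbb E\psi(X_i)^2\le C\mu$.

For $i\ne j$ we have $0\le\hat z_i^T\hat z_j\le1-\theta^2/2$. The characteristic function of $(X_i,X_j)$ therefore has modulus at most $e^{-c\theta^2\|\omega\|^2}$. The Fourier transform of $\psi$ vanishes on $[-1/\ell,1/\ell]$, so Parseval's identity gives
$$|\mathbb E\psi(X_i)\psi(X_j)|\le C\mu^2\int_{\|\omega\|\ge1/\ell}e^{-c\theta^2\|\omega\|^2}d\omega\le Ce^{-c\log^2m}.$$

The function $\psi$ is a signed mixture of indicators of half-lines, with total mass at most $C$. By Lemma 2.1(2), each average $\psi(h_i^0)^T\psi(h_j^0)/m$ is within $\tilde O(\sqrt{n/m})$ of $\mathbb E\psi(X_i)\psi(X_j)$. Hence, for every $\mu$,
$$\|F'\|^2\lesssim m\ell+mn\sqrt{n/m}\le m\ell+Y^2.$$

Take the inner product of (8) with $F$ and use (7):
$$\|F\|^2\lesssim\|F\|\|F'\|+\frac{\sqrt nR}{\ell}(\|F\|+Y).$$
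It follows that $\|F\|^2\lesssim m\ell+nR^2/\ell^2+Y^2$. Insert this into (6), and note that $Y^2/m=nR/\sqrt m$. ∎

## E Proof of Theorem 3.1

Work on the event of Lemma 2.1, which gives the first claim. Lemma 3.2 and the width assumption give $\theta\ge\lambda_0/(\log m)^{C_1}$.

Apply Lemma 3.3 with $R=\sqrt{n/\lambda_0}\log m$ and $\ell=\lambda_0/(\log m)^{C_2}$. Choose $C_2$ large, and then choose the constant in the theorem large. We obtain $\|\mathcal J-\mathcal J^0\|^2\le\lambda_0/16$ on the ball of radius $R$. On this ball, $H\succeq(\lambda_0/2)I$ and $\|M\|\le(1+\rho)/2$.

While the flow is in the ball, (1) gives the third claim. As long as $u\ne y$, it also gives
$$\frac{d}{dt}\|u-y\|=-\frac{\|\dot A\|_F^2}{\|u-y\|}\le-\sqrt{\lambda_0/2}\,\|\dot A\|_F.$$
The path length is therefore at most $C\sqrt{n\log m/\lambda_0}<R/2$. The flow never leaves the ball, and so exists for all time. ∎

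## F Proof of Lemma 4.2

Since $\phi$ is the identity, $(X_i)$ is a centered Gaussian vector with covariances $x_i^Tx_j+\gamma^2(z_i^0)^Tz_j^0$. The inputs are $c\epsilon$-separated and have positive inner products. The correlations therefore satisfy $0\le\varrho_{ij}\le1-c\epsilon^2$ for $i\ne j$. We have
$$\mathbb P(X_i>0,X_j>0)=\frac14+\frac1{2\pi}\arcsin\varrho_{ij}.$$
The Taylor coefficients of $\arcsin$ are nonnegative, and are at least $cl^{-3/2}$ in odd degree $l$. Every matrix $(\varrho_{ij}^l)$ is positive semidefinite. For $l\ge C\epsilon^{-2}\log n$ it dominates $I/2$, by Gershgorin's theorem. Summing over these $l$ shows that the matrix of probabilities has least eigenvalue at least $c\epsilon/\sqrt{\log n}$.

By Lemma 2.1(2), its empirical version differs in norm by $\tilde O(n^{3/2}/\sqrt m)=\tilde O(\lambda_0/\sqrt n)$. Hence, for every unit $\beta$,
$$\Big\|\sum_i\beta_iD_i^0b\Big\|^2=\Big\|\sum_i\beta_iD_i^0\Big\|_F^2\ge cm\lambda_0\sqrt{\log n}.\tag{9}$$

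Write $g_i^0=D_i^0b+Z_ib$, where $Z_i=D_i^0K_i^TD_i^0$. Then $\|Z_i\|\le C$, and its diagonal entries are $\tilde O(\sqrt{n/m})$ by Lemma 2.1(3).

Let $B_1,\dots,B_n$ be a Frobenius-orthonormal basis of the span of the $D_i^0$. The vectors $B_lb$ are orthonormal. Let $\Pi$ be the projection onto their span. Averaging over $b$ alone,
$$\mathbb E_b\|\Pi Z_ib\|^2\le\sum_l\Big(\operatorname{tr}(B_lZ_i)^2+2\|B_lZ_i\|_F^2\Big)\le\sum_r(Z_i)_{rr}^2+Cn\lesssim n.$$
By Markov's inequality, $\sum_i\|\Pi Z_ib\|^2\lesssim n^2$ with probability $1-o(1)$. Project by $\Pi$ and use (9) together with $m\lambda_0\ge n^4$. For every unit $\beta$,
$$\Big\|\sum_i\beta_ig_i^0\Big\|^2\ge cm\lambda_0\sqrt{\log n}.$$
Finally, $H_{ij}(0)=\frac{\gamma^2}m\langle z_i^0,z_j^0\rangle\langle g_i^0,g_j^0\rangle$. By A.4, $\lambda_{\min}(H(0))\ge c\lambda_0\sqrt{\log n}\ge\lambda_0$ for large $n$. ∎

## G Proof of Lemma 4.3

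Let $P(t)=\sum_{l=1}^N(-1)^le^{\mathrm ilt}$. Pairing adjacent terms and summing the geometric series give
$$|P(t)|\le\min\{N,\ N|t|,\ 1/|\cos(t/2)|\}.$$
So $|P|\le\sqrt2$ on $[-\pi/2,\pi/2]$, and its integral over any interval of length $\pi/2$ is at most $C\log N$.

A centered Gaussian density decreases away from zero. Its suprema over the intervals $[j\pi/2,(j+1)\pi/2]$, $j\ge1$, therefore sum to at most $1/\pi$, whatever its variance. Hence, for $\omega>0$,
$$\mathbb E|P(\omega w_j)|\le C\min\{N\omega,\log N\}.$$
Use $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$ and $\sum_vy_v=0$ to get
$$\Gamma(w)\le\frac2\pi\int_0^\infty\prod_{j=1}^k|P(\omega w_j)|\,\frac{d\omega}{\omega^2}.$$
The coordinates of $w$ are independent and $k\ge2$. Thus
$$\mathbb E\,\Gamma(w)\le C\int_0^\infty\min\{N\omega,\log N\}^k\,\frac{d\omega}{\omega^2}\le CN(\log N)^{k-1}.\qquad∎$$

## H Proof of Lemma 4.4

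Apply Lemma 2.1 to the single input $x_*=(1,0,\dots,0)$. In this proof, $h^0,D^0,g^0,q^0,T,K$ refer to that input, and (2) holds for $\mu\ge m^{-1/2}$.

Let $W_1$ consist of the last $k$ columns of $W^T$. It is independent of all the quantities just listed. Put $V=TW_1$. Given those quantities, each row $V_r$ has law $\mathcal N(0,\nu_r^2I_k)$ with $\nu_r\le C$. With probability $1-o(1)$, we have $\|W_1\|\le2\sqrt m$ and $\max_r\|V_r\|\le C\sqrt{\log m}$. Then
$$\|\epsilon Vv\|_\infty\le\Delta':=C\Delta\sqrt{\log m}\qquad\text{for all }v.$$

Fix $A$ in the ball, and put $E=M-M_0$ and $p=\max\{\Delta,(R^2/m)^{1/3}\}$. Thus $m^{-1/3}\le p\le1$ and $R\le\sqrt m\,p^{3/2}$. Let $(h_*,z_*)$ and $(h_v,z_v)$ be the equilibria of this network at $x_*$ and $\tilde x_v$. Contraction gives
$$\|h_*-h^0\|\le CR,\qquad\|z_v-z_*\|\le C\Delta\sqrt m.$$

**Step 1: the preactivations are nearly affine in $v$.** Let $\Psi(h)=\sigma(h)-D^0h$. It is 1-Lipschitz in each coordinate and vanishes wherever $h$ has the sign of $h^0$. Define
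$$\hat h_v=h_*+\epsilon Vv,\qquad\kappa_v=\Psi(h_v)-\Psi(h_*),\qquad\hat\kappa_v=\Psi(\hat h_v)-\Psi(h_*).$$
The entries of $\hat\kappa_v$ are at most $\Delta'$ in size. They vanish unless $|h_r^0|\le\Delta'+|h_{*r}-h_r^0|$. By (2), this leaves $\lesssim mp+R^2/p^2\lesssim mp$ coordinates. So $\|\hat\kappa_v\|\lesssim\Delta\sqrt{mp}$.

Since $V=M_0D^0V+W_1$, the residual of $\hat h_v$ in the equilibrium equation is
$$M\sigma(\hat h_v)+W^T\tilde x_v-\hat h_v=M_0\hat\kappa_v+E\big(\sigma(\hat h_v)-\sigma(h_*)\big).$$
By contraction,
$$\|h_v-\hat h_v\|\lesssim\Delta\sqrt{mp}\le\sqrt m\,p^{3/2},\qquad\|\kappa_v\|\lesssim\Delta\sqrt{mp}.$$
Let $S_v$ be the set of coordinates where one of $h_*,\hat h_v,h_v$ does not have the sign of $h^0$. It supports both $\kappa_v$ and $\hat\kappa_v$, and the same count gives $|S_v|\lesssim mp$.

Subtracting the equilibrium equations at $\tilde x_v$ and $x_*$ gives the exact identity
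$$h_v-\hat h_v=K\kappa_v+TE(z_v-z_*).\tag{10}$$
Restrict (10) to $S_v$ and apply Lemma 2.1(3). This gains a factor $\sqrt p$:
$$\|\kappa_v-\hat\kappa_v\|\lesssim\sqrt p\,\Delta\sqrt{mp}+\Delta R\lesssim\Delta p\sqrt m.\tag{11}$$

**Step 2: the output is nearly a sum of ridge functions.** Insert (10) into $z_v-z_*=D^0(h_v-h_*)+\kappa_v$. Using $g^0=T^TD^0b$ and $q^0=b+M_0^Tg^0$, we get
$$\sqrt m\,\big(f(\tilde x_v)-f(x_*)\big)=\epsilon\,b^TD^0Vv+\langle q^0,\kappa_v\rangle+\langle g^0,E(z_v-z_*)\rangle.$$
The first term is linear in $v$, and the last has size at most $C\Delta R\sqrt m$. By (11) and $\|q^0\|_\infty\lesssim1$, replacing $\kappa_v$ by $\hat\kappa_v$ changes the middle term by $\tilde O(\Delta mp^{3/2})$.

Coordinate $r$ of $\hat\kappa_v$ equals $\frac12|h_{*r}+\epsilon V_r^Tv|$ plus an affine function of $v$. It is affine on the whole grid if $|h_{*r}|>\Delta'$. Since $y$ annihilates affine functions,
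$$\frac1n\Big|\sum_vy_vf(\tilde x_v)\Big|\lesssim\frac{\epsilon}{n\sqrt m}\sum_{r:\,|h_{*r}|\le\Delta'}\Gamma(V_r)+\Delta\sqrt m\,p^{3/2}.\tag{12}$$
The last term is at most $\Delta^{5/2}\sqrt m+\Delta R$.

**Step 3: few useful neurons can reach the grid.** Put $\mu=\Delta'+(nR^2/m)^{1/3}$. Every $r$ in the sum in (12) satisfies $|h_r^0|\le2\mu$ or $|h_{*r}-h_r^0|\ge\mu$.

The first condition defines a set of size $\lesssim m\mu$ that depends on neither $A$ nor $W_1$. By Lemma 4.3 and Markov's inequality, the sum of $\Gamma(V_r)$ over this set is $\lesssim Nm\mu$ with probability $1-o(1)$. This one event serves for all $A$.

The second condition holds for at most $CR^2/\mu^2$ neurons. Each has $\Gamma(V_r)\le\sum_v|V_r^Tv|\lesssim nN$. Together they contribute $\lesssim nNR^2/\mu^2\le Nm\mu$.

The first term on the right of (12) is therefore $\lesssim\Delta\mu\sqrt m/n$. Substituting $\mu$ gives (4). ∎

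## I Proof of Theorem 4.1

Use the data (3), and note that $\log m$ is comparable to $\log n$. Lemmas 2.1 and 4.2 give the first claim.

Put $R^2=nt_*\log^2m$. From $\Delta\lesssim N\lambda_0$, $\lambda_0\le n^{-2}$ and the two bounds on $m$, we obtain
$$\frac{\Delta^2\sqrt m}{n}\lesssim N^2n^{-\eta/2},\qquad\frac{\Delta^3R^2\sqrt m}{n^2}\lesssim N^3n^{-\eta/4},$$
$$\Delta^{5/2}\sqrt m\lesssim N^{5/2}n^{-\eta/2},\qquad(\Delta R)^2\lesssim N^2n^{-\eta/4}.$$
Since $N=n^{1/k}$ and $k>12/\eta$, all four quantities decay polynomially in $n$. In particular $1\le R\le1/\Delta\le\sqrt m/n^2$, so Lemma 4.4 applies. Throughout the ball of radius $R$,
$$\sum_vy_vf(\tilde x_v)=o(n).$$

The network is positively homogeneous in its input, so $f(\tilde x_v)=\|\tilde x_v\|u_v$. Also $\|\tilde x_v\|=1+o(1)$ uniformly in $v$. Hence
$$\sum_v\|\tilde x_v\|\,y_v(y_v-u_v)=(1+o(1))n.$$
By Cauchy–Schwarz, $\|u-y\|^2\ge(1-o(1))n$ throughout the ball.

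Finally, for $t\le t_*$, identity (1) gives
$$\|A(t)-A(0)\|_F^2\le t\int_0^t\|\dot A\|_F^2\,ds\le t_*L(0)\le Cnt_*\log m<R^2.$$
The closed ball lies inside $\{\|M\|<1\}$. Every gradient flow therefore exists and remains in the ball up to time $t_*$, which proves the second claim. ∎
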